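# Stable Diagonal Plus Low-Rank Forms for General State Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The S4 sequence model is fast because its state matrix can be conjugated into diagonal plus low-rank (DPLR) form without loss of precision. Gu, Goel and Ré found such forms by inspection for three HiPPO matrices. We ask which matrices have one, and how large the rank must be. For every $N\times N$ matrix $A$ and every rank $r$, we determine the best condition number of a conjugation into diagonal plus rank $r$, up to factors polynomial in $N$. It is governed by the area of the set of shifts $z$ at which $A-z$ has $r+1$ small singular values, and a random low-rank correction attains it. Applied to the differentiation matrices underlying HiPPO, the result shows that (i) rank one suffices for every log-concave memory weight, (ii) rank one suffices for the Chebyshev and Gaussian weights, although a unitary conjugation needs rank at least $N/2-1$, and (iii) for a non-degenerate weight on $m$ intervals, the conditioning is polynomial at rank $m$ and exponential at rank $m-1$.

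## 1 Introduction

A state space model (SSM) $x'=Ax+Bu,\ y=Cx$ is practical on long sequences only when $A$ is structured. S4 [1] uses the structure

$$V^{-1}AV=\Lambda-PQ^*,\qquad \Lambda\text{ diagonal},\quad P,Q\in\mathbb C^{N\times r}, \tag{1}$$

which reduces the convolution kernel to $(r+1)^2$ Cauchy matrix-vector products. Algebraically, (1) is almost no restriction, since a generic matrix satisfies it with $r=0$. The real constraint is the condition number $\kappa(V)=\|V\|\|V^{-1}\|$, which controls the precision lost in forming $CV$ and $V^{-1}B$ or in reading the state.

S4 exposed a sharp dependence on $r$. The HiPPO matrix has exponentially ill-conditioned eigenvectors, yet at $r=1$ one can take $V$ unitary. This was shown by adding a well-chosen low-rank matrix and recognizing the result as normal. The calculation gives no test for other matrices. We will see that its conclusion already fails when Legendre polynomials are replaced by Chebyshev polynomials.

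In this work we characterize the **stably DPLR** matrices. There is a simple obstruction to (1): a rank-$r$ term can repair at most $r$ small singular values of $A-z$. Our main result is that this is the only obstruction. If $\kappa_r(A)$ is the best condition number in (1), and $\rho_r(A)$ measures the region where $A-z$ has $r+1$ small singular values, then

$$N^{-1/2}\rho_r(A)\ \le\ \kappa_r(A)\ \le\ O(N^2)\,\rho_r(A).$$

The matrix is arbitrary and is represented exactly.

**Towards S4 for general memories.** The characterization has several consequences.

- *A generic construction.* Adding a small random rank-$r$ matrix and diagonalizing is optimal up to polynomial factors.
- *Controllable SSMs.* Every single-input SSM at inverse-polynomial relative distance from uncontrollability is stably DPLR with $r=1$ and $P=V^{-1}B$.
- *New memory weights.* Rank one handles differentiation in the orthonormal polynomials of any log-concave or Jacobi weight. It also handles HiPPO-LegT, for which [1] uses rank two.
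- *An interpretation of the rank.* For non-degenerate weights on a union of intervals, the required rank is the number of intervals.

## 2 Background: DPLR Forms and HiPPO

Norms of vectors are Euclidean and norms of matrices are operator norms. We write $a\lesssim b$ when $a/b$ is bounded by an absolute constant. Throughout, $N\ge2$.

### 2.1 The Cost of a DPLR Form

**Definition 1.** For $A\in\mathbb C^{N\times N}$, let $\kappa_r(A)\in[1,\infty]$ be the infimum of $\kappa(V)$ over all representations (1).

Thus $\kappa_0$ is the eigenvector condition number, and $\kappa_r(A)$ is the infimum of $\kappa_0(A+E)$ over $E$ of rank at most $r$. The normal plus low-rank (NPLR) matrices of [1] are those for which $V$ can be unitary. The quantity $\kappa_r$ is unchanged by transposition, nonzero scaling and scalar shifts, and

$$\kappa_{r+1}(A+E)\le\kappa_r(A)\quad\text{if }\operatorname{rank}E\le1. \tag{2}$$

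### 2.2 HiPPO and Transport Matrices

HiPPO [2] stores a signal's history through its coefficients in the orthonormal polynomials $p=(p_0,\dots,p_{N-1})^\top$ of a weight $w$. Let $\mathcal P_N\subset L^2(w)$ be their complex span. Sliding or dilating the history gives the two **transport matrices**, written in this basis:

$$D_N:f\mapsto f',\qquad\qquad S_N:f\mapsto sf'(s).$$

In orthonormal coordinates, the matrices treated in [1] are

$$A_{\rm LegS}=-(I+S_N)^\top,\qquad A_{\rm LegT}=D_N-p(1)p(1)^\top,\qquad A_{\rm LagT}=D_N^\top-\tfrac12I.$$

The first two use the uniform weight on $[0,1]$, and the third uses $e^{-s}$ on $[0,\infty)$. For a general weight, the boundary term depends on conventions, so we state results for $D_N$ and $S_N$. By (2), a rank-one boundary term changes the required rank by at most one.

## 3 Method: Characterizing Stable DPLR Forms

Section 3.1 describes the obstruction, Section 3.2 shows that it is the only one, and Section 3.3 specializes to SSMs. The main proofs are in Appendix B.

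### 3.1 Motivation: Counting Small Singular Values

For $0\le r<N$, let $\sigma_r(z)$ be the $(r+1)$-th *smallest* singular value of $A-z$. By the min-max principle:

- $\sigma_r(z)\ge a$ if $\|(A-z)v\|\ge a\|v\|$ on a subspace of codimension at most $r$.
- $\sigma_r(z)\le a$ if $\|(A-z)v\|\le a\|v\|$ on a subspace of dimension $r+1$.

**Definition 2.**

$$\rho_r(A)=\sup_{\varepsilon>0}\left(\frac{\operatorname{area}\{z\in\mathbb C:\sigma_r(z)\le\varepsilon\}}{\pi\varepsilon^2}\right)^{1/2},\qquad \tau_r(A)=\min_{z\in\mathbb C}\sigma_r(z).$$

Letting $\varepsilon\to\infty$ shows that $\rho_r\ge1$. If $\tau_r>0$, then $\rho_r<\infty$.

**Lemma 3.1.** For $0\le r<N$, we have $\rho_r(A)\le\sqrt N\,\kappa_r(A)$.

*Proof.* Assume (1). On the kernel of $Q^*V^{-1}$, the matrix $A-z$ agrees with $V(\Lambda-z)V^{-1}$. Hence $\sigma_r(z)\ge\min_i|z-\Lambda_{ii}|/\kappa(V)$. The set $\{\sigma_r\le\varepsilon\}$ is therefore covered by $N$ discs of radius $\kappa(V)\varepsilon$. ∎

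A converse needs a single correction that works at all shifts. The delicate shifts are those near the corrected eigenvalues, which depend on the correction and may cluster at arbitrarily small scales.

### 3.2 The Characterization

**Theorem 1 (Stable DPLR forms).** For every $A\in\mathbb C^{N\times N}$ and $1\le r<N$,

$$N^{-1/2}\rho_r(A)\ \le\ \kappa_r(A)\ \lesssim\ N^2\rho_r(A).$$

In particular, $\kappa_r$ grows polynomially along a sequence of matrices exactly when $\rho_r$ does, and the two have the same exponential growth rate. The upper bound is the case $\delta=\|A\|$ of a more detailed result.

**Theorem 2 (Small corrections).** Let $1\le r<N$ and $0<\delta\le\|A\|$.

(a) There is an $E$ with $\operatorname{rank}E\le r$ and $\|E\|\le\delta$ such that

$$\kappa_0(A+E)\ \lesssim\ N^{3/2}\left(\frac{\|A\|}{\delta}+\min\Big\{\sqrt N\,\rho_r(A),\ \frac{\|A\|}{\tau_r(A)}\Big\}\right). \tag{3}$$

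(b) Let $0<q<1$. With probability at least $1-q-4e^{-N}$, Algorithm 1 has $\|E\|\le\delta$, and its $\kappa(V)$ satisfies (3) with an extra factor $N^3r^2/q$.

> **Algorithm 1: DPLR form of a state matrix**
>
> **Input:** $A$, rank $r$, size $\delta$.
>
> 1. Draw $G_1,G_2\in\mathbb C^{N\times r}$ with independent centered complex Gaussian entries of variance $\delta/(16N)$. Set $E=G_1G_2^*$.
> 2. Diagonalize $A+E=V\Lambda V^{-1}$, using an orthonormal basis of each eigenspace.
> 3. Return $V$, $\Lambda$, $P=V^{-1}G_1$ and $Q=V^*G_2$.

The proof combines three ideas.

- A **weighted discriminant** locates factors of $E$ that can be moved by about $N^{-1/2}$ without any eigenvalues colliding.
- **Koebe's theorem** shows that, under slightly smaller moves, each eigenvalue travels only a fraction of the distance to its nearest neighbor. This holds however small that distance is.
- A **bordered determinant** converts this insensitivity into a bound on the resolvent of $A+E$ in terms of $\sigma_r(z)$. Integrating around each eigenvalue bounds its spectral projector.

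### 3.3 Consequences for SSMs

In S4, the vector $P$ is proportional to the transformed input vector at initialization. The same can be arranged in general. For $B\in\mathbb C^{N\times r}$, let

$$d_{\rm uc}(A,B)=\min_z\sigma_{\min}\big([A-z,\ B]\big).$$

This is the distance from $(A,B)$ to the uncontrollable pairs [13].

**Theorem 3 (Controllable SSMs).** If $d_{\rm uc}(A,B)>0$, there is an $R\in\mathbb C^{r\times N}$ with $\|R\|\le1$ and

$$\kappa_0(A+BR)\ \lesssim\ N\,\frac{\|A\|+\|B\|}{d_{\rm uc}(A,B)}.$$

Consequently (1) holds with $P=V^{-1}B$ and this bound on $\kappa(V)$.

A small correction also protects the two divisions in the S4 kernel algorithm. Suppose $\sigma_0(z)\ge2\delta$ for $\operatorname{Re}z\ge0$, and write $E=G_1G_2^*$ with $\|G_1\|\|G_2\|\le\delta$. Then $\sigma_{\min}(A+E-z)\ge\delta$ on this half-plane, so every Cauchy denominator $z-\Lambda_{ii}$ has modulus at least $\delta$. The inverse in the Woodbury step is

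$$\big(I+Q^*(z-\Lambda)^{-1}P\big)^{-1}=I-G_2^*(z-A)^{-1}G_1,$$

which has norm at most $3/2$.

## 4 Applications to HiPPO

Section 4.1 shows that unitary conjugation is too restrictive. Sections 4.2 and 4.3 find the rank needed under polynomial conditioning. Proofs are in Appendix C.

| Matrix | Rank with $V$ unitary | Rank with $\kappa(V)=N^{O(1)}$ |
|---|---|---|
| HiPPO-LegS | $1$, by [1] | $1$ |
| HiPPO-LegT | $\le2$, by [1] | $\le1$ |
| $D_N$, Chebyshev weight | $\ge N/2-1$ | $1$ |
| $D_N$, Gaussian weight | $\ge N/2-1$ | $1$ |

### 4.1 The Limits of NPLR

**Proposition 4.** Let $w$ be Gaussian, or let $w=(1-s)^\alpha s^\beta$ on $[0,1]$ with $\alpha,\beta>-1$, $\alpha\beta\ge0$ and $(\alpha,\beta)\neq(0,0)$. If $D_N$ is a normal matrix plus a matrix of rank $r$, then $r\ge N/2-1$.

### 4.2 Memories of Rank One

The *width* of a probability density $w$ is $1/\sup w$.

**Theorem 5 (Log-concave weights).** Let $w$ be a mixture of $m<N$ log-concave probability densities on $\mathbb R$, with widths $\ell_1,\dots,\ell_m$. Then

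$$\kappa_m(D_N)\ \lesssim\ N^{9/2}\,\frac{\max_j\ell_j}{\min_j\ell_j}.$$

In particular, $\kappa_1(D_N)\lesssim N^{9/2}$ uniformly over all log-concave weights.

A boundary term need not increase the rank.

**Proposition 6.** $\kappa_1(A_{\rm LegT})\lesssim N^{7/2}$.

### 4.3 The Rank Counts Intervals

**Theorem 7 (Rank threshold).** Let $\Omega\subset[0,1]$ be a union of $m$ disjoint closed intervals of positive length. Let $w\ge0$ be integrable and vanish outside $\Omega$, with $\int_\Omega w^{-\gamma}<\infty$ for some $\gamma>0$. There are $c,c'>0$, depending on $w$, such that for $T_N\in\{D_N,S_N\}$ and all large $N$,

$$\kappa_{m-1}(T_N)\ge e^{cN},\qquad\qquad \kappa_m(T_N)\le N^{c'}.$$

All Jacobi weights satisfy the hypothesis with $m=1$. The reason for the threshold is that $f'=zf$ and $sf'=zf$ each have one solution per interval, and for suitable $z$ polynomials approximate these solutions exponentially well. The drop between ranks zero and one observed in [1] is the case of a single interval.

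## 5 Conclusion

Up to polynomial factors, the cost of putting a matrix into S4's form is determined by one singular value of $A-z$, as $z$ ranges over the plane. This gives a test and a construction for arbitrary state matrices. It extends the S4 parameterization to many memories that are not NPLR.

## A Discussion

**Related Work.** HiPPO matrices of classical weights were shown to be quasiseparable in [3], but the fast algorithm proposed there is unstable [1]. Later models obtain a diagonal matrix by dropping the low-rank term [4] or by perturbing $A$ [5]. Both approaches change the system.

The closest mathematical work concerns approximate diagonalization [6]. Banks, Kulkarni, Mukherjee and Srivastava [7] obtain $\kappa_0(A+E)\lesssim N^{3/2}\|A\|/\delta$ with $E$ of unrestricted rank. Theorem 2 gives the same bound at rank $r$ whenever $\tau_r\ge\delta$. Their Lemmas 3.1 and 3.2 relate $\kappa_0$ to pseudospectral area when the spectrum is simple, which is the rank-zero counterpart of Theorem 1. We follow their passage from projectors to $\kappa(V)$.

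Davies [6] experimented with random rank-one corrections. Proposition A.1 of [8] uses interlacing to show that bounded rank cannot regularize every matrix, and Lemma 3.1 is that idea combined with the Bauer–Fike argument. Our contribution is the converse. The generic effect of a low-rank term on Jordan blocks is classical [11]. Shah and Silwal [10] bound the least singular value after a random low-rank perturbation, which corresponds here to one fixed shift. Mehrmann and Xu [12] study how the choice of poles affects closed-loop conditioning, the setting of Theorem 3.

Colbrook [9] gives a deterministic regularization of arbitrary matrices. It uses the principle that a fast-moving eigenvalue of a rank-one pencil forces a nearby zero of the discriminant, and Lemma B.4 is a version of that principle. The link to a prescribed rank and to $\sigma_r$ comes from Lemma B.5. Lemma B.3 uses the tube argument of Renegar [14] and Demmel [15]. Inequality (7) is an elementary Poincaré inequality in the spirit of [16]. Counting localized approximate null vectors of a twisted derivative is familiar from [17].

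**Implementation.** Algorithm 1 needs one dense eigendecomposition, at initialization. The S4 recurrence and kernel algorithms then apply to its output.

**Limitations and Future Directions.** We do not claim that the powers of $N$ in the upper bounds are optimal, and the constants are large. Theorems 2(a) and 3 use a maximizer that we do not compute. The factors $P,Q$ are generally distinct, so stability is not automatically preserved during training. We report no experiments, and whether the new weights improve trained models remains open.

## B DPLR Construction Details

This section proves Theorems 2 and 3. Theorem 1 follows from Lemma 3.1, Theorem 2(a) and $\rho_r\ge1$, the case $A=0$ being trivial.

We study $M(\xi)=A+PR$, with $P\in\mathbb C^{N\times r}$ and $R\in\mathbb C^{r\times N}$ now in the original coordinates. There are two cases.

- In the *free case* (Theorem 2), the variable is $\xi=(P,R)$. We rescale so that $\delta=1\le\|A\|$, and assume $\rho_r<\infty$, since otherwise (3) is vacuous.
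- In the *feedback case* (Theorem 3), $P=B$ is fixed and $\xi=R$.

Write $|\xi|$ for the Euclidean norm of all entries of $\xi$. A **rank-one direction** is an $h$ with $|h|=1$ that changes only one factor, by a rank-one matrix. For such $h$, the difference $M(\xi+th)-M(\xi)$ is $t$ times a matrix of rank at most one. Therefore

$$\det\big(z-M(\xi+th)\big)=\chi_0(z)+t\chi_1(z) \tag{4}$$

is affine in $t$.

Let $k$ be the largest number of distinct eigenvalues of any $M(\xi)$. Then $k\ge2$. Otherwise the characteristic polynomial would always be $(z-\operatorname{tr}M/N)^N$, contradicting (4) on a line along which the trace varies.

### B.1 Reduction 1: Avoiding Collisions

**Definition 3.** For $0<\eta\le1$, a point $\xi_0$ is *$\eta$-regular* if its variable factors have operator norm at most $1$, and $M(\xi)$ has exactly $k$ distinct eigenvalues whenever $|\xi-\xi_0|<\eta$.

**Lemma B.1.** There is a nonzero polynomial $F(\xi)$, of degree at most $2N$ along every line with a rank-one direction, such that $M(\xi)$ has $k$ distinct eigenvalues wherever $F(\xi)\ne0$.

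*Proof.* Let $\chi$ be the characteristic polynomial of $M(\xi)$, with $k'$ distinct roots. The Sylvester matrix of $\chi$ and $\chi'$ has size $2N-1$ and rank $2N-1-\deg\gcd(\chi,\chi')=N-1+k'$. Take $F$ to be a minor of order $N-1+k$ that is not identically zero. Its entries are affine along the lines in question, by (4). ∎

**Lemma B.2.** There is an $\eta$-regular point with $\eta=(2eN)^{-1/2}$.

*Proof.* Let $\xi_0$ maximize $|F(\xi)|e^{-N|\xi|^2}$. The maximum exists and is positive.

Suppose a variable factor has norm $a>1$. Its top singular component gives $\xi_0=\xi'+ah$, where $h$ is a rank-one direction orthogonal to $\xi'$. The polynomial $f(t)=F(\xi'+th)$ has degree at most $2N$. The maximum principle, followed by the maximality of $\xi_0$, gives

$$|f(a)|\le a^{2N}\max_{|t|=1}|f(t)|\le a^{2N}e^{-N(a^2-1)}|f(a)|.$$

This is impossible because $\log a^2<a^2-1$.

Next, for any unit direction $h$, define the entire function

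$$\varphi(t)=e^{-2Nt\langle h,\xi_0\rangle}F(\xi_0+th)/F(\xi_0),$$

where the inner product is linear in $h$. It satisfies $\varphi(0)=1$ and, by maximality, $|\varphi(t)|\le e^{N|t|^2}$. Put $T=(2N)^{-1/2}$. If $\varphi(t_0)=0$ with $|t_0|<T$, the Schwarz–Pick lemma on $|t|<T$ gives $1\le e^{1/2}|t_0|/T$. Hence $F$ has no zero at distance less than $Te^{-1/2}$ from $\xi_0$. ∎

**Lemma B.3.** In the free case, let $\xi$ have independent centered complex Gaussian entries of variance $1/(16N)$. With probability at least $1-q-4e^{-N}$, it is $\eta$-regular with $\eta^{-2}\lesssim N^4r^2/q$.

*Proof.* An $N\times N$ complex Gaussian matrix with variance $1/N$ has norm above $2\sqrt2+t$ with probability at most $2e^{-Nt^2}$ [7, Lemma 2.2]. So $\|P\|,\|R\|\le1$ except with probability $4e^{-N}$.

Let $n=2Nr$. The vector $y=4\sqrt N\,\xi\in\mathbb C^n$ has density $\psi(y)=\pi^{-n}e^{-|y|^2}$. Let $Z$ be the zero set of $F$ in these coordinates, and put $b_j=\pi^j/j!$. We use two classical facts about the $(2n-2)$-dimensional volume of a complex hypersurface.

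- *Lelong:* a ball of radius $a$ centered on $Z$ meets $Z$ in volume at least $b_{n-1}a^{2n-2}$.
- *Wirtinger:* the volume form of $Z$ is the sum of the pullbacks of the volume forms of the $n$ coordinate hyperplanes.

Coordinate directions are rank-one directions, so almost every line parallel to an axis meets $Z$ at most $2N$ times. By Wirtinger's formula, every translate of $\psi$ has integral at most $2Nn/\pi$ over $Z$. Fubini's theorem then gives, for $a>0$,

$$\mathbb E\operatorname{vol}\big(Z\cap \operatorname{Ball}(y,na)\big)\le b_n(na)^{2n}\cdot 2Nn/\pi.$$

When $\operatorname{dist}(y,Z)<a$, this volume is at least $b_{n-1}((n-1)a)^{2n-2}$ by Lelong's inequality. Hence

$$\Pr[\operatorname{dist}(y,Z)<a]\le2e^2Nn^2a^2.$$

Choose $a$ so that the right side equals $q$, and set $\eta=a/(4\sqrt N)$. ∎

### B.2 Reduction 2: Confining the Eigenvalues

Fix an $\eta$-regular point $\xi_0$ and put $\theta=\eta/100$. Let $M=M(\xi_0)$ have distinct eigenvalues $\lambda_1,\dots,\lambda_k$, with gaps $g_i=\min_{j\ne i}|\lambda_i-\lambda_j|$.

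Call $z$ **safe** if it is not an eigenvalue of $M(\xi_0+t_1h_1+t_2h_2)$ for any rank-one directions $h_1,h_2$ and any $|t_1|,|t_2|\le\theta$.

**Lemma B.4.** Every point of the annulus $\mathcal A_i=\{g_i/4\le|z-\lambda_i|\le g_i/2\}$ is safe. If $\lambda_i$ is a multiple eigenvalue, every $z$ with $0<|z-\lambda_i|\le g_i/2$ is safe.

*Proof.* On the ball $|\xi-\xi_0|<\eta$ the number of distinct eigenvalues is constant. By continuity of roots, they neither split nor merge. Locally each equals $\operatorname{tr}(M(\xi)\Pi)/\operatorname{tr}\Pi$, where $\Pi$ is its Riesz projector. They therefore extend to holomorphic functions $\lambda_i(\xi)$ on the ball, with constant multiplicities. Let $g_i(\xi)$ be their gaps.

Fix $\xi$ with $|\xi-\xi_0|\le\theta$ and a rank-one direction $h$. Write $\mu_j(t)=\lambda_j(\xi+th)$ for $|t|<\eta/2$. We claim that

$$|\mu_i(t)-\mu_i(0)|\le g_i(\xi)/12\qquad(|t|\le\theta). \tag{5}$$

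Assume $\mu_i$ is nonconstant. By (4), a number $z$ is an eigenvalue either for at most one $t$ or for all $t$. In the second case $\prod_j(\mu_j-z)\equiv0$, so $\mu_j\equiv z$ for some $j\ne i$, and $\mu_i$ omits $z$. Thus each value of $\mu_i$ is an eigenvalue for exactly one $t$. It follows that $\mu_i$ is injective and omits $\mu_j(0)$ for every $j\ne i$.

Koebe's quarter theorem now gives $(\eta/2)|\mu_i'(0)|\le4g_i(\xi)$. With $x=2|t|/\eta\le1/50$, the growth theorem for univalent functions gives

$$|\mu_i(t)-\mu_i(0)|\le4g_i(\xi)\frac{x}{(1-x)^2}\le \frac{g_i(\xi)}{12},$$

which is (5).

Apply (5) twice. If $\lambda_j$ is nearest to $\lambda_i$, then $g_j\le g_i$. So after the first move, the $i$-th gap is at most $7g_i/6$. The two moves together displace $\lambda_i$ by at most $(\frac1{12}+\frac7{72})g_i<g_i/5$.

If $|z-\lambda_i|\le g_i/2$, then $|z-\lambda_j|\ge|\lambda_i-\lambda_j|/2\ge g_j/2$ for all $j\ne i$. Only the $i$-th eigenvalue could reach such a $z$, and it cannot reach $\mathcal A_i$.

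Finally, suppose $\mu_i(t)$ is a multiple root of (4). Differentiating $\chi_0(\mu_i(t))+t\chi_1(\mu_i(t))=0$ gives $\chi_1(\mu_i(t))=0$, and hence $\chi_0(\mu_i(t))=0$. Since $\chi_0$ is monic, $\mu_i$ is constant. A multiple eigenvalue thus does not move at all. ∎

### B.3 Reduction 3: Bounding the Resolvent

**Lemma B.5.** Let $z$ be safe and $G=(M-z)^{-1}$. Then

$$\|G\|\le\frac{10}{\theta^2}\max\Big\{1,\frac1{\sigma_r(z)}\Big\}\quad\text{(free case)},\qquad\qquad \|G\|\le\frac{3}{\theta\, d_{\rm uc}}\quad\text{(feedback case)}.$$

*Proof.* Put $Y=A-z$. Let $a,b\in\mathbb C^N$ and $c,d\in\mathbb C^r$ be arbitrary unit vectors.

*Feedback case.* Replacing $R$ by $R+t\,db^*$ multiplies $\det(M-z)$ by $1+t\,b^*GBd$. This is nonzero for $|t|\le\theta$, so $\|GB\|\le1/\theta$. Therefore

$$d_{\rm uc}\|G\|\le\|G[Y,\ B]\|=\|[I-GBR,\ GB]\|\le3/\theta.$$

*Free case.* Set $W=RGP-I$. Direct multiplication verifies

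$$H=\begin{bmatrix}Y&P\\R&-I\end{bmatrix},\qquad H^{-1}=\begin{bmatrix}G&GP\\RG&W\end{bmatrix},$$

and $\det H=(-1)^r\det(M-z)$. Replace $P$ by $P+t_1ac^*$ and $R$ by $R+t_2db^*$. By the matrix determinant lemma, $\det H$ is multiplied by

$$(1+t_1\alpha)(1+t_2\beta)-t_1t_2\gamma,$$

where $\alpha=c^*RGa$, $\beta=b^*GPd$ and $\gamma=(c^*Wd)(b^*Ga)$.

This factor is nonzero for $|t_1|,|t_2|\le\theta$. Setting one variable to zero gives $|\alpha|,|\beta|\le1/\theta$. Setting $t_1=t_2$ and taking the product of the roots gives $|\alpha\beta-\gamma|\le\theta^{-2}$. The four vectors can be chosen independently, so

$$\|RG\|\le\theta^{-1},\qquad\|GP\|\le\theta^{-1},\qquad\|W\|\,\|G\|\le2\theta^{-2}. \tag{6}$$

Let $\Gamma=\|G\|$. We may assume $\Gamma\ge8\theta^{-2}$, so that $\|W\|\le1/4$. We now construct an $(r+1)$-dimensional space on which $Y$ is small.

Choose the unit vector $a$ so that $v_0=Ga/\Gamma$ has norm one. The identities $YG=I-PRG$ and $YGP=-PW$, together with (6) and $\|P\|\le1$, give

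$$\|Rv_0\|\le\frac1{\theta\Gamma},\qquad\|Yv_0\|\le\frac2{\theta\Gamma},\qquad\|YGP\|\le\frac2{\theta^2\Gamma}.$$

Consider $v=\nu v_0+GPy$, with $\nu\in\mathbb C$ and $y\in\mathbb C^r$. Then $|\nu|\le\|v\|+\|y\|/\theta$. Since $Rv=\nu Rv_0+(I+W)y$ and $\|R\|\le1$,

$$\tfrac34\|y\|\le\|v\|+\frac{|\nu|}{\theta\Gamma}\le\tfrac98\|v\|+\tfrac18\|y\|.$$

Thus $\|y\|\le2\|v\|$ and $|\nu|\le3\|v\|/\theta$. In particular, the map $(\nu,y)\mapsto v$ is injective. On its range,

$$\|Yv\|\le\frac{6+4}{\theta^2\Gamma}\|v\|.$$

Hence $\sigma_r(z)\le10/(\theta^2\Gamma)$. ∎

### B.4 From Resolvents to Eigenvectors

**$M$ is diagonalizable.** Suppose $\lambda_i$ has a nontrivial Jordan block. Then $\|G(z)\|\ge c|z-\lambda_i|^{-2}$ in a punctured neighborhood of $\lambda_i$, for some $c>0$. A small such neighborhood is safe by Lemma B.4. In the feedback case this contradicts Lemma B.5.

In the free case, Lemma B.5 gives $\sigma_r(z)\le c'|z-\lambda_i|^2$ near $\lambda_i$. The area of $\{\sigma_r\le\varepsilon\}$ is then at least $\pi\varepsilon/c'$ for small $\varepsilon$, contradicting $\rho_r<\infty$.

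**Projectors control $V$.** Let $\Pi_i$ be the spectral projectors of $M$. Let $V=[V_1,\dots,V_k]$, where the columns of $V_i$ are an orthonormal basis of the $i$-th eigenspace. Then $\|V\|\le\sqrt N$, and the block rows of $V^{-1}$ are $V_i^*\Pi_i$. Therefore

$$\kappa(V)\le\sqrt N\Big(\sum_i\|\Pi_i\|^2\Big)^{1/2}.$$

The open discs of radius $g_i/2$ about the $\lambda_i$ are disjoint and lie in $\{|z|\le2\|M\|\}$. Comparing areas gives $\sum_i g_i^2\le16\|M\|^2$.

**Resolvents control projectors.** Averaging the contour formula for $\Pi_i$ over the circles in $\mathcal A_i$ gives

$$\|\Pi_i\|\le\frac2{\pi g_i}\int_{\mathcal A_i}\|G(z)\|\,d^2z.$$

In the feedback case this is at most $3g_i/(2\theta d_{\rm uc})$, so $\kappa(V)\le6\sqrt N\|M\|/(\theta d_{\rm uc})$. Lemma B.2 provides $\theta^{-1}\lesssim\sqrt N$, which proves Theorem 3.

In the free case, Definition 2 gives

$$\int_{\mathcal A_i}\frac{d^2z}{\sigma_r(z)}\le\int_0^\infty\min\Big\{\frac{\pi g_i^2}4,\frac{\pi\rho_r^2}{t^2}\Big\}dt=\pi g_i\rho_r.$$

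The same integral is also at most $\pi g_i^2/(4\tau_r)$. Hence

$$\|\Pi_i\|\le\frac{10}{\theta^2}\Big(\frac{g_i}2+\min\Big\{2\rho_r,\frac{g_i}{2\tau_r}\Big\}\Big),$$

and summing squares yields

$$\kappa(V)\le\frac{20\sqrt N}{\theta^2}\Big(\|M\|+\min\Big\{\sqrt N\rho_r,\frac{\|M\|}{\tau_r}\Big\}\Big).$$

Here $\|PR\|\le1$ and $\|M\|\le2\|A\|$. Lemma B.2 provides $\theta^{-2}\lesssim N$, and Lemma B.3 provides $\theta^{-2}\lesssim N^4r^2/q$. Undoing the scaling proves both parts of Theorem 2. ∎

## C HiPPO Proof Details

Norms of functions are in $L^2(w)$ unless marked otherwise. We use the classical Markov and Nikolskii inequalities: for $f\in\mathcal P_N$ and a bounded interval $I$,

$$\|f'\|_{L^j(I)}\lesssim\frac{N^2}{|I|}\|f\|_{L^j(I)}\quad(j=2,\infty),\qquad\qquad\sup_I|f|^2\le\frac{N^2}{|I|}\int_I|f|^2.$$

We also need a weighted inequality. Let $\omega$ be log-concave on $I$, with a maximum at $s_*$, and let $g$ be continuously differentiable with $g(s_*)=0$. Then

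$$\int_I|g|^2\omega\le|I|^2\int_I|g'|^2\omega. \tag{7}$$

Indeed, $\omega\ge\omega(s)$ between $s$ and $s_*$. Cauchy–Schwarz therefore gives $|g(s)|^2\omega(s)\le|I|\int_I|g'|^2\omega$, and we integrate over $s$.

### C.1 Failure of Unitary Conjugation

*Proof of Proposition 4.* Let $U=-\log w$. In the Jacobi case, let $\mathcal V$ consist of the multiples of $s(1-s)$ in $\mathcal P_N$. In the Gaussian case, let $\mathcal V=\mathcal P_{N-1}$. In both cases $\dim\mathcal V\ge N-2$.

For $f\in\mathcal V$, the function $U'f-f'$ lies in $\mathcal P_N$, and integration by parts identifies it with $D_N^*f$. A second integration by parts gives

$$\|D_N^*f\|^2-\|D_Nf\|^2=\int U''|f|^2w.$$

The boundary terms vanish by Gaussian decay, or because $\alpha,\beta>-1$. The function $U''$ is either a positive constant or $\alpha(1-s)^{-2}+\beta s^{-2}$. It has a strict sign, so the right side is nonzero for $f\ne0$.

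If $D_N+PQ^*$ is normal, the left side vanishes whenever $P^*f=Q^*f=0$. These are $2r$ linear conditions, so $2r\ge N-2$. ∎

### C.2 Log-Concave Weights and LegT

**Lemma C.1.** Let $w$ be a log-concave probability density of width $\ell$.

(a) Every $f\in\mathcal P_N$ satisfies $\|f'\|\lesssim N^2\ell^{-1}\|f\|$.

(b) For each $z\in\mathbb C$ there is a point $s_z$ such that every $f\in\mathcal P_N$ with $f(s_z)=0$ satisfies $\|f\|\lesssim N\ell\,\|f'-zf\|$.

*Proof.* Take $w$ upper semicontinuous. After an affine change of variable, $w(0)=\max w=1$.

(a) Let $J=\{w\ge1/e\}$. Log-concavity gives $\{w\ge e^{-j}\}\subset jJ$. Therefore

$$1=\int w\le\sum_{j\ge1}je^{1-j}|J|\le3|J|.$$

The weight $\min\{w,1/e\}=\int_0^{1/e}\mathbf 1_{\{w\ge t\}}dt$ lies between $w/e$ and $w$. Each level set in this integral is a bounded interval containing $J$. Apply the $L^2$ Markov inequality on each and integrate in $t$.

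(b) Unimodality gives $w(s)\le1/|s|$, so $w(e)\le1/e$. Concavity of $\log w$ then gives $w(s)\le w(t)e^{-(s-t)/e}$ for $s\ge t\ge e$.

For $s\ge4e$, Chebyshev's bound on polynomial growth outside an interval gives $|f(s)|\le10^N\sup_{[s/4,s/2]}|f|$. Combining these facts with Nikolskii's inequality,

$$|f(s)|^2w(s)\le400^Ne^{-s/(2e)}\|f\|^2.$$

The same argument applies on the negative axis. Hence $I=[-100N,100N]$ carries at least half of $\|f\|^2$.

Let $s_z$ maximize the log-concave function $\omega=e^{2s\operatorname{Re}z}w$ on $I$. For $g=e^{-zs}f$ we have $|g|^2\omega=|f|^2w$ and $|g'|^2\omega=|f'-zf|^2w$. Now (7) proves the claim. ∎

*Proof of Theorem 5.* Square the inequalities of Lemma C.1 and sum them with the mixture weights. Part (a) gives $\|D_N\|\lesssim N^2/\min_j\ell_j$. Part (b) imposes one linear condition per component, so $1/\tau_m(D_N)\lesssim N\max_j\ell_j$. Apply Theorem 2(a) with $\delta=\|D_N\|$. ∎

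*Proof of Proposition 6.* The entries of $A=A_{\rm LegT}$ have modulus $\sqrt{(2n+1)(2j+1)}$, so its Frobenius norm is $N^2$. As a form on $\mathcal P_N$,

$$\langle Af,g\rangle=\int_0^1f'\bar g-f(1)\overline{g(1)}.$$

If $\operatorname{Re}z\ge0$, take $f=(1-s)h$ and $g=sh$ with $h\in\mathcal P_{N-1}$. Integration by parts gives

$$\operatorname{Re}\langle(A-z)f,g\rangle=-\tfrac12\|h\|^2-\operatorname{Re}z\int_0^1s(1-s)|h|^2.$$

If $\operatorname{Re}z\le0$, exchange $f$ and $g$, which changes $-\frac12$ to $+\frac12$. In both cases $\|f\|,\|g\|\le\|h\|$, so $\|(A-z)f\|\ge\frac12\|f\|$ on a subspace of codimension one. Thus $\tau_1\ge\frac12$, and Theorem 2(a) applies. ∎

### C.3 The Rank Threshold

This section proves Theorem 7. Here implied constants may depend on $w$. Let $\Omega_1,\dots,\Omega_m$ be the intervals of $\Omega$.

**Reduction to the uniform weight.** Nikolskii's inequality gives $\|f\|_{L^2(w)}\lesssim N\|f\|_{L^2(\Omega)}$. Conversely, Markov's inequality gives an interval $I\subset\Omega$ of length $\gtrsim N^{-2}$ on which $|f|\ge\frac12\sup_\Omega|f|$. By Hölder's inequality,

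$$|I|\le\Big(\int_Iw\Big)^{\gamma/(1+\gamma)}\Big(\int_\Omega w^{-\gamma}\Big)^{1/(1+\gamma)}.$$

Hence $\|f\|_{L^2(w)}\gtrsim N^{-1-1/\gamma}\|f\|_{L^2(\Omega)}$. The change between the two orthonormal bases is therefore polynomially conditioned, and alters each $\kappa_r$ by at most a polynomial factor. We may assume $w=\mathbf 1_\Omega$.

**Rank $m$ suffices.** For $D_N$ this is Theorem 5. For $S_N$, Markov's inequality gives $\|S_N\|\lesssim N^2$.

On an interval $[a,b]$ of $\Omega$, put $a'=a+(b-a)/(2N^2)$. By Nikolskii's inequality, $[a',b]$ carries at least half of $\int_a^b|f|^2$. Substitute $s=e^y$, and put $g=e^{-zy}f(e^y)$ and $\omega=e^{(2\operatorname{Re}z+1)y}$. Then

$$|f|^2ds=|g|^2\omega\,dy,\qquad|sf'-zf|^2ds=|g'|^2\omega\,dy.$$

The $y$-interval has length $\log(b/a')\le\log(2N^2)$. Applying (7), with one linear condition per interval, gives $\tau_m(S_N)\gtrsim1/\log N$. Theorem 2(a) now gives a polynomial bound.

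**Rank $m-1$ fails.** The Bernstein–Walsh theorem states that a function holomorphic near a compact set with connected complement is uniformly approximated there by polynomials, with error exponentially small in the degree. Apply it to locally constant functions on disjoint closed rectangles surrounding the $\Omega_j$. Together with Cauchy's estimate, it gives $c_0>0$ and polynomials $\phi_j$ of degree at most $d=\lfloor N/3\rfloor$ such that

$$|\phi_j-\mathbf 1_{\Omega_j}|+|\phi_j'|\lesssim e^{-c_0N}\quad\text{on }\Omega.$$

We test $T_N-z$ on the functions $f=h\sum_jy_j\phi_j$, where $y\in\mathbb C^m$ and $h$ is an approximate eigenfunction.

*The matrix $D_N$.* For $|z|\le1$, take $h=\sum_{i\le d}(zs)^i/i!$. On $[0,1]$ we have $|h'-zh|\le1/d!$, and $|h|$ is bounded above and away from zero for large $N$. Thus $f\in\mathcal P_N$, and

$$\|f\|\gtrsim\|y\|,\qquad\|(D_N-z)f\|\lesssim e^{-c_0N}\|y\|.$$

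*The matrix $S_N$.* Let $b>0$ be the midpoint of the leftmost interval. Fix $\beta>0$ so small that $4\beta\le b/2$ and $b^\beta\ge e^{-c_0/2}$, and put $n=\lfloor\beta N\rfloor$. For $z=n+\zeta$ with $|\zeta-2|\le1$, take

$$h=s^n\sum_{i\le d}\binom\zeta i(s-1)^i.$$

The recurrence for binomial coefficients gives

$$sh'-zh=(d-\zeta)\binom\zeta d\,s^n(s-1)^d.$$

Since $\operatorname{Re}\zeta\ge1$, we have $|\binom\zeta i|\lesssim i^{-2}$ for $i\ge1$, uniformly in $\zeta$. So the sum converges uniformly to $s^\zeta$ on $[0,1]$. For large $N$, it follows that $|h|\lesssim1$ on $[0,1]$ and $|h|\gtrsim b^n$ on $[b,1]$. Also $s^n(1-s)^d\le(n/d)^n\le(4\beta)^n$ on $[0,1]$.

The degree of $f$ is at most $n+2d<N$, and

$$\|f\|\gtrsim b^n\|y\|,\qquad\|(S_N-z)f\|\lesssim\big((4\beta)^n+e^{-c_0N}\big)\|y\|.$$

The ratio of the second bound to the first is $O(2^{-n}+e^{-c_0N/2})$.

For both matrices, the test functions form a space of dimension $m$. Hence $\sigma_{m-1}(z)$ is exponentially small in $N$ throughout a disc of radius one. So $\rho_{m-1}(T_N)$ is exponentially large, and by Lemma 3.1 so is $\kappa_{m-1}(T_N)$. ∎
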